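\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\head}[1]{\medskip\textsc{#1.}}
\begin{document}

\title{Unshuffling arbitrary data formats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reverse engineering a chunked data format starts from messages in which unknown chunks appear in varying order, with no visible boundaries. Existing guarantees for this \emph{unshuffling} problem need a random template and, beyond two chunks, a conserved symbol that identifies each chunk. We remove both hypotheses for uniformly random orders. The distribution of a message determines the number, lengths and contents of the chunks, with exactly two kinds of exception. A polynomial time algorithm recovers $M$ arbitrary chunks from marginals on about $\log_2 M$ positions, and hence from polynomially many messages under any fixed invertible noise. We also treat random payloads, which are not invertible. At high noise the optimal number of messages scales as $\mathrm{SNR}^{-\lfloor \log_2 M\rfloor-1}$ for every $M \ge 16$ not of the form $2^n-1$.
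\end{abstract}

\begin{IEEEkeywords}
format reverse engineering, combinatorics on words, population recovery, synchronization
\end{IEEEkeywords}

\section{\label{sec:Intro}Introduction}

A file or message in a type-length-value format is a string of chunks that a sender may arrange in many ways. An analyst who lacks the specification sees only the concatenation, and must infer the chunks from a corpus before studying their fields \cite{Kleber}.

Huntsman \cite{Huntsman} formalized this task as \emph{unshuffling}. A template of length $L$ over $q$ symbols is cut into $M$ chunks, certain loci carry random payload, and each message presents the chunks in its own order. He solved the case $M=2$ for random templates. For larger $M$ he also required every chunk to begin with a conserved symbol, these symbols being distinct either by assumption or because $M^3 \ll 2q$. The general problem was left open.

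Actual templates are far from random. They contain zero padding, repeated chunks, shared headers, and chunks that are prefixes or concatenations of other chunks. Such features can hide a boundary. For example, if the symbol following a chunk $u$ is a fair bit, then two copies of $u$ start a message just as the chunks $u0$ and $u1$ would. It is therefore unclear whether even an infinite corpus determines the chunks.

We show that it does, apart from two explicit exceptions, and that a polynomial corpus suffices. We assume that the order of the chunks is uniformly random. Their number, lengths and contents are arbitrary and unknown. Our results are as follows.
\begin{itemize}
\item The message distribution determines the chunks unless they all commute, or there are two of them and their product is a proper power. They can be computed in polynomial time (Theorem 1), even under any fixed invertible noise (Theorem 2).
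\item With payloads as in \cite{Huntsman}, recovery takes polynomial time for fixed $q$ if some symbol is never used as a constant. Without that assumption it takes quasipolynomial time when $q\ge 6$ and $M \le 2^{q-1}-2$. For $M\ge3$, chunk lengths and payload loci are recovered for every $q$ (Theorem 3).
\item At high noise the optimal number of messages has exponent $\lfloor\log_2 M\rfloor+1$ in the inverse signal-to-noise ratio, for all $M\ge16$ such that $M+1$ is not a power of two (Theorem 4).
\end{itemize}
The main idea is a test for boundaries. One cyclic autocorrelation of the whole message is independent of which chunk comes first, but is correlated with which chunk follows it. Its covariance with a prefix of the message thus counts the chunks that end just before the last letter of that prefix. We have not optimized our polynomials, which are large.

When all chunks have the same known length, the first chunk of a message is a sample from a population of $M$ words. This is \emph{population recovery} \cite{DRWY,WY}, which admits a polynomial time algorithm under bit flips \cite{DST}. We borrow letter-by-letter extension from \cite{DRWY} and isolation by halving from \cite{WY}. These methods do not find boundaries, and applied to whole messages they face a population of size up to $M!$. With payloads the first chunk is a mixture of subcubes, whose components are in general not identifiable \cite{ChenMoitra}. Finding the fewest chunks that explain two given strings is NP-hard \cite{GKZ}, though fixed-parameter tractable \cite{BK}. Other related work assumes that the pieces of a codeword arrive separated \cite{Torn}, or that long substrings of the unknown objects are unique \cite{Blum}.

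In \S\ref{sec:Marginals} we recover the chunks from low order marginals. In \S\ref{sec:Payloads} we obtain those marginals from noisy messages, and in \S\ref{sec:Synch} we prove the matching lower bound. Elementary facts about cyclic orders are collected in \S\ref{sec:Cyclic}.

\section{\label{sec:Marginals}Unshuffling from marginals}

\subsection{\label{sec:Problem}Problem}

Let $\Gamma$ be a finite alphabet. Write $[n]:=\{1,\dots,n\}$, write $w[i]$ for the $i$th letter of a word $w$, and put $w^\omega:=www\cdots$. A \emph{format} is a multiset $X=\{w_1,\dots,w_M\}$ of nonempty words, called \emph{chunks}. Put $L_m:=|w_m|$ and $L:=\sum_m L_m$. For $\sigma$ uniform on $S_M$, let
\begin{equation}
Y = Y_1\cdots Y_L := w_{\sigma(1)}\cdots w_{\sigma(M)} .
\end{equation}
The values of $Y$ are \emph{messages}, and positions are read modulo $L$. We repeatedly use the following observation.
\begin{itemize}
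\item[(R)] Rotating a message so that it starts at one of its chunks gives another message.
\end{itemize}

Assume $M\ge2$. Call $X$ \emph{degenerate} if its chunks commute pairwise, or if $M=2$ and $w_1w_2=v^n$ for some word $v$ and some $n\ge2$. Degenerate formats cannot be identified. Indeed, the chunks commute exactly when $Y$ is constant, and then a single chunk gives the same message. If $w_1w_2=v^n\ne w_2w_1$, then $|v|$ does not divide $L_1$, and we can move the cut by $|v|$ without changing the two messages. The resulting format is different, since otherwise $w_1w_2=w_2w_1$.

A \emph{pattern of order $s$} is an event that prescribes the letters of $Y$ in at most $s$ positions. An \emph{oracle} returns the probability of a requested pattern with error at most $\eta:=c_0L^{-6}$, where $c_0>0$ is a small absolute constant. Our task is to find $X$ from $L$, $\Gamma$ and an oracle, using only patterns of order
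\begin{equation}
\label{eq:r}
r=r(M):=\max\{5,\ \lfloor\log_2(M+1)\rfloor+1\}.
\end{equation}
Every quantity that we retain will be made exact by rounding, so errors do not accumulate.

\subsection{\label{sec:Ends}Finding the common prefix and suffix}

\head{Lemma 1}
Suppose that the chunks do not all commute, and let $z$ be the longest common prefix of the messages. There are words $w'_m$, not all with the same first letter, such that $w_mz=zw'_m$. Rotating $Y$ left by $|z|$ gives $w'_{\sigma(1)}\cdots w'_{\sigma(M)}$. Moreover, $z$ is the longest common prefix of the words $w_m^\omega$.

\head{Proof}
Let $w_mv$ be a message whose first chunk is $m$. Both $w_mv$ and $vw_m$ begin with $z$, so $w_mvw_m$ begins with both $z$ and $w_mz$. This defines $w'_m$. Hence $Yz=zw'_{\sigma(1)}\cdots w'_{\sigma(M)}$, which is the claim about rotation. In particular $Y_{|z|+1}=w'_{\sigma(1)}[1]$, and this letter is not constant because $z$ is maximal and $|z|<L$. Finally, iteration gives $w_m^\omega=z(w'_m)^\omega$. $\Box$

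\medskip
Thus $|z|+1$ is the first position at which every letter has probability at most $1-1/L$. Patterns of order 1 therefore either reveal $z$, or show that $Y$ is constant and reveal its value. Assume the former from now on. Since $w_m$ is the prefix of $zw'_m$ of length $|w'_m|$, we may replace $X$ by $\{w'_1,\dots,w'_M\}$. This does not affect degeneracy, and it ensures that
\[
\text{the letters } a_m:=w_m[1] \text{ are not all equal.}
\]

Next find the longest common suffix $z'$ of the new messages in the same way. Put $h:=|z'|+1$, and for a nonempty word $u$ put $b(u):=(z'u)[\,|u|\,]$. The mirror image of Lemma 1 shows that
\[
\text{the letters } b_m:=b(w_m) \text{ are not all equal,}
\]
and that $Y$ ends with $b_{\sigma(M)}z'$. We call $(a_m,b_m)$ the \emph{label} of chunk $m$. In summary,
\begin{equation}
\label{eq:ends}
Y_1=a_{\sigma(1)},\qquad Y_{1-h}=b_{\sigma(M)}.
\end{equation}
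Let $F_a$ and $G_b$ be the numbers of chunks with $a_m=a$ and with $b_m=b$, respectively.

\subsection{\label{sec:M}Finding $M$}

Write $m\to j$ if chunk $j$ immediately follows chunk $m$ when $\sigma$ is read cyclically. For $a,b\in\Gamma$ define
\begin{align*}
T_{ba}&:=\sum_{i=1}^L\one\{Y_{i-h}=b,\ Y_i=a\},\\
J_{ba}&:=\sum_{m\to j}\one\{b_m=b,\ a_j=a\},
\end{align*}
and let $\xi_{ba}$ be the summand of $T_{ba}$ with $i=1$. The autocorrelation $T_{ba}$ is visible in $Y$, whereas $J_{ba}$ refers to the hidden boundaries.

\head{Lemma 2}
The difference $T_{ba}-J_{ba}$ is constant, $J_{ba}$ is independent of $\sigma(1)$, and
\begin{equation}
\label{eq:M}
\Var T_{ba}=M\Cov(\xi_{ba},T_{ba}).
\end{equation}

\head{Proof}
If $m\to j$, then by (R) chunk $j$ is cyclically preceded by $b_mz'$. Let $i$ be the $p$th position of chunk $j$. For $p\ge2$ we have $(Y_{i-h},Y_i)=((z'w_j)[p-1],w_j[p])$, which does not depend on $\sigma$. For $p=1$ we have $(Y_{i-h},Y_i)=(b_m,a_j)$. This proves the first claim. The second holds because $J_{ba}$ depends only on the cyclic order. For the third, $J_{ba}$ has one summand for each pair of consecutive places in $\sigma$. By rotational symmetry these $M$ summands have the same covariance with $J_{ba}$, and one of them is $\xi_{ba}$. $\Box$

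\head{Lemma 3}
Let $M\ge3$, and let chunk $m$ have label $(a,b)$. Let $\alpha$, $\beta$ and $\theta$ count the chunks $j$ with $a_j\ne a$, with $b_j\ne b$, and with both properties. Then
\begin{multline}
\label{eq:kappa}
\Cov\big(\one\{a_{\sigma(2)}=a\},\,J_{ba}\ \big|\ \sigma(1)=m\big)\\
=\frac{(M-1-\alpha)(\alpha\beta-\theta)}{(M-1)^2(M-2)}.
\end{multline}
This is positive unless $\alpha=M-1$ or $\alpha=\beta=\theta=1$.

\head{Proof}
Put $\alpha_j:=\one\{a_j\ne a\}$ and $\beta_j:=\one\{b_j\ne b\}$, so that
\[
J_{ba}=M-\alpha-\beta+\sum_{i\to l}\beta_i\alpha_l .
\]
Condition on $\sigma(1)=m$ and $\sigma(2)=j$. The terms with $l\in\{m,j\}$ vanish because $\alpha_m=\beta_m=0$. The predecessor of any other $l$ is uniform on $[M]\setminus\{m,l\}$. The last sum therefore has conditional mean
\[
\sum_{l\ne m,j}\frac{\alpha_l(\beta-\beta_l)}{M-2}
=\frac{\alpha\beta-\theta-\alpha_j(\beta-\beta_j)}{M-2}.
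\]
So the left side of \eqref{eq:kappa} is $\Cov(\alpha_j,\alpha_j(\beta-\beta_j))/(M-2)$, with $j$ uniform on $[M]\setminus\{m\}$. Since $\alpha_j^2=\alpha_j$,
\[
\Cov(\alpha_j,\alpha_j(\beta-\beta_j))=\frac{\alpha\beta-\theta}{M-1}\Big(1-\frac{\alpha}{M-1}\Big).
\]
The last claim follows from $\alpha,\beta\ge1$ and $\theta\le\min(\alpha,\beta)$. $\Box$

\head{Lemma 4}
Both $M$ and the multiset of labels can be computed from patterns of order 4.

\head{Proof}
The oracle gives $\Var T_{ba}$ with error $O(L^2\eta)$ and $\Cov(\xi_{ba},T_{ba})$ with error $O(L\eta)$. By \S\ref{sec:Cyclic}, the variance is either zero or at least $L^{-3}$, so we can tell which. If it is nonzero for some $a,b$, then the covariance is at least $L^{-4}$. Now \eqref{eq:M} gives $M$ with error $O(L^6\eta)<1/2$.

If all the variances vanish, then some first letter belongs to just one chunk. Otherwise every chunk would have $2\le\alpha\le M-2$, and \eqref{eq:kappa} would be positive. So in this case $1/M$ is the least positive value of $\PP(Y_1=a)$.

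Given $M$, equation \eqref{eq:ends} yields $F_a$ and $G_b$. The number of chunks with label $(a,b)$ is $F_aG_b-M(M-1)\EE\xi_{ba}$. $\Box$

\medskip
This settles the case $M=2$. The letter $Y_1$ identifies $\sigma$, so patterns of order 2 reveal both $w_1w_2$ and $w_2w_1$. If $X$ is nondegenerate, exactly one rotation takes the first word to the second, and it gives $L_1$.

\subsection{\label{sec:Chunks}Finding the chunks}

Let $M\ge3$. Call a chunk \emph{lone} if all the other chunks share a first letter, and \emph{ordinary} otherwise. There is at most one lone chunk, and the labels tell us whether it exists. It needs separate treatment because the letter that follows it is not random.

Suppose that $m_0$ is lone. Let $\tilde w$ be the longest common prefix of the messages with $Y_1=a_{m_0}$, and put $D:=|\tilde w|$. These messages consist of $w_{m_0}$ followed by a shuffle of the ordinary chunks. If the ordinary chunks commute, then $D=L$. Otherwise Lemma 1, applied to the ordinary chunks, gives
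\begin{equation}
\label{eq:D}
D=L_{m_0}+d,
\end{equation}
where $d$ is the length of the longest common prefix of the ordinary $w_m^\omega$. It also shows that no letter has conditional probability above $1-1/(M-1)$ at position $D+1$. In either case patterns of order 2 reveal $\tilde w$.

We now proceed in stages $k=1,2,\dots$. At stage $k$ an ordinary chunk is \emph{closed} if $L_m<k$ and \emph{open} otherwise. The \emph{$k$-sketch} is a list with one entry per chunk. The entry gives the label of the chunk and says whether it is lone, closed or open. It also gives the whole word of a closed chunk, or the first $k$ letters $u_m$ of an open chunk.

Lemma 4 supplies the 1-sketch. Once no chunk is open we are done: a lone chunk is the prefix of $\tilde w$ that makes up the total length $L$. So suppose that we know the $k$-sketch and that some chunk is open, whence $k<L$. We shall compute the $(k+1)$-sketch.

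\head{Lemma 5}
From the $k$-sketch and $\tilde w$ we can compute $Y_1\cdots Y_{k+1}$ for any order $\sigma$ whose first chunk is not open.

\head{Proof}
Suppose first that there is a lone chunk and $D\le k$. Then $D<L$, so \eqref{eq:D} holds with $d<k$. The sketch gives the first $k$ letters of every ordinary $w_m^\omega$. It therefore gives $d$, $L_{m_0}$ and $w_{m_0}$, and we may treat $m_0$ as closed.

Now write down the chunks in the order $\sigma$ until one is not closed. If it is open, it starts at position 2 or later, so its $k$ known letters suffice. If it is lone, then $D\ge k+1$, and by (R) the message continues cyclically with $\tilde w$. $\Box$

\medskip
Let $U$ be the set of distinct prefixes $u_m$ of open chunks. For $u\in U$, let $n_u$ be the number of open chunks equal to $u$. For a word $v$, let $c_v$ be the number of open chunks that begin with $v$, and let $c_v^b$ count those among them with $b_m=b$. We know $c_u$ and $c_u^b$ for $u\in U$. To obtain the next sketch we need all the $n_u$ and $c_{ua}^b$.

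We use three kinds of \emph{probe} $Z$, namely
\[
1,\qquad Z_b:=\one\{Y_{1-h}=b\},\qquad Z_{ba}:=T_{ba}-\EE T_{ba},
\]
to which we assign degrees 0, 1 and 2. By \eqref{eq:ends} and Lemma 2, each probe is a known function of $\sigma$ and the labels. Define
\[
\phi_u(a,Z):=\sum_{\substack{m\text{ open}\\ u_m=u}}\EE\big(\one\{Y_{k+1}=a\}Z\ \big|\ \sigma(1)=m\big).
\]
A chunk equal to $u$ has label $(u[1],b(u))$. Taking any chunk $m$ with this label, put
\begin{align*}
\pi_u(a,b)&:=\PP\big(a_{\sigma(2)}=a,\ b_{\sigma(M)}=b\ \big|\ \sigma(1)=m\big),\\
\kappa_u(a,b)&:=\Cov\big(\one\{a_{\sigma(2)}=a\},J_{ba}\ \big|\ \sigma(1)=m\big).
\end{align*}
If no chunk has this label, then $n_u=0$ and we set both numbers to zero. By \S\ref{sec:Cyclic}, both can be computed from the labels and are multiples of $1/Q$, where $Q:=(M-1)^2(M-2)$.

\head{Lemma 6}
For $u\in U$ and $a,b\in\Gamma$,
\begin{align}
\phi_u(a,1)&=c_{ua}+n_u\frac{F_a-\one\{u[1]=a\}}{M-1},\label{eq:p0}\\
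\phi_u(a,Z_b)&=\frac{G_bc_{ua}-c_{ua}^b}{M-1}+n_u\pi_u(a,b),\label{eq:p1}\\
\phi_u(a,Z_{ba})&=n_u\kappa_u(a,b).\label{eq:p2}
\end{align}
In particular, all three are multiples of $1/Q$.

\head{Proof}
Condition on $\sigma(1)=m$. The three probes then have means $1$, $(G_b-\one\{b_m=b\})/(M-1)$ and $0$, the last by Lemma 2. If $L_m>k$, then $Y_{k+1}$ is the constant $w_m[k+1]$. These chunks give the terms without $n_u$. If $L_m=k$, then $Y_{k+1}=a_{\sigma(2)}$. These chunks give the remaining terms. $\Box$

\medskip
Equation \eqref{eq:p2} is the boundary test: chunks that continue past position $k$ contribute nothing to it. Next we measure the left sides in Lemma 6.

\head{Lemma 7}
Fix a pair $(a,Z)$ from Lemma 6 and a nonempty $V\subseteq U$. Suppose that $\phi_u(a,Z)$ is known for $u\in U\setminus V$. Then its values on $V$ can be computed exactly from patterns of order
\[
\lfloor\log_2|V|\rfloor+1+\deg Z,
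\]
with failure probability at most $\delta$ and in time polynomial in $L$ and $\log(1/\delta)$. If the words of $V$ share a first letter, then at the price of one more position we need the values outside $V$ only for words with that first letter.

\head{Proof}
Let $C$ be a pattern on positions in $[k]$, and put $W:=\one_C\one\{Y_{k+1}=a\}Z$. Then
\begin{multline}
\label{eq:sum}
\sum_{u\in U\text{ matching }C}\phi_u(a,Z)\\
=M\,\EE W-M\,\EE\big(W\one\{\sigma(1)\text{ is not open}\}\big).
\end{multline}
The oracle gives the first term with error $O(L^2\eta)<1/(4Q)$. It does so from patterns with at most $1+\deg Z$ more positions than $C$. By Lemma 5 we can estimate the second term by drawing orders ourselves. Since $|W|\le M$, Hoeffding's inequality shows that polynomially many draws give error below $1/(4Q)$. Rounding now gives the left side exactly.

To choose $C$, start with the empty pattern and with all of $V$ as candidates. While two or more candidates remain, take a position at which they disagree, prescribe the rarest letter that occurs there, and discard the candidates that do not match. Each step at least halves their number. After at most $\lfloor\log_2|V|\rfloor$ steps, exactly one $u\in V$ matches $C$. All other terms on the left of \eqref{eq:sum} are known, so we obtain $\phi_u(a,Z)$. Remove $u$ from $V$ and repeat. For the last claim, let $C$ also prescribe the first letter. $\Box$

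\medskip
The probe $Z_{ba}$ costs two extra positions. To stay within \eqref{eq:r}, we shall use it only where integrality fails to determine $n_u$.

Let $a$ be the first letter of an ordinary chunk. The numbers
\[
\frac{F_{a'}-\one\{a'=a\}}{M-1},\qquad a'\in\Gamma,
\]
form a probability vector with at least two nonzero entries. Their least common denominator $t(a)$ is therefore at least 2. Because the $c_{ua}$ are integers, the values \eqref{eq:p0} determine $n_u$ modulo $t(u[1])$. Call $u\in U$ \emph{ambiguous} if $c_u\ge t(u[1])$ and some chunk has label $(u[1],b(u))$. For all other $u$, those values determine $n_u$.

\head{Lemma 8}
Either there are at most $(M+1)/4$ ambiguous words, or there is a letter $a$ such that at most $(M+1)/4$ of them begin with $a$ and at most three do not.

\head{Proof}
An ambiguous word $u$ accounts for at least $t(u[1])$ chunks. If every $t(a)$ is at least 4, the first alternative holds. Otherwise take $a$ with $t:=t(a)\in\{2,3\}$. The fraction $(F_a-1)/(M-1)$ is less than 1, so it is at most $1-1/t$. Hence $F_a/t\le(M+1)/4$ if $t=2$, and $F_a/t\le(2M+1)/9\le(M+1)/4$ if $t=3$.

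Let $a'\ne a$ be the first letter of an ordinary chunk. Then $M-1$ divides both $t(F_a-1)$ and $t(a')F_a$, so it divides $t\cdot t(a')$. Thus $t(a')\ge(M-1)/3$. At most $M-1$ chunks begin with a letter other than $a$, so they account for at most three ambiguous words. $\Box$

\head{Lemma 9}
The $(k+1)$-sketch can be computed from the $k$-sketch with patterns of order $r$.

\head{Proof}
\emph{Step 1: unambiguous words.} Apply Lemma 7 with $V=U$ and $Z=1$, for every $a$. This uses order $\lfloor\log_2M\rfloor+1$. It gives all the values \eqref{eq:p0}, and hence $n_u$ for every unambiguous $u$.

\emph{Step 2: ambiguous words.} Let $u$ be ambiguous, and apply Lemma 3 to the label $(u[1],b(u))$. Since $c_u\ge2$, we have $\alpha\le M-2$. So $\kappa_u(u[1],b(u))>0$ unless $\alpha=\beta=\theta=1$.

Suppose that this exception occurs for some $u$. Then there is a lone chunk, and no other chunk shares either coordinate of its label $(a^\circ,b^\circ)$. We have $t(u[1])=M-1$, so $c_u=M-1$ and $U=\{u\}$. The lone chunk cannot be both second and last, so $\pi_u(a^\circ,b^\circ)=0$. Equation \eqref{eq:p1} becomes
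\[
\phi_u(a^\circ,Z_{b^\circ})=c_{ua^\circ}/(M-1),
\]
and Lemma 7 gives the left side with order 2. We then read $n_u$ from $\phi_u(a^\circ,1)=c_{ua^\circ}+n_u/(M-1)$.

Suppose instead that the exception never occurs. By \eqref{eq:p2} we know $\phi_u(a,Z_{ba})$ for all $a,b$ and all unambiguous $u$. If the second alternative of Lemma 8 applies, first treat its at most three stray words, one first letter at a time, by the last claim of Lemma 7. This uses order $\lfloor\log_23\rfloor+4=5$. At most $(M+1)/4$ ambiguous words remain. Lemma 7 treats them with order
\[
\lfloor\log_2((M+1)/4)\rfloor+3=\lfloor\log_2(M+1)\rfloor+1.
\]
Now \eqref{eq:p2} with $(a,b)=(u[1],b(u))$ gives every remaining $n_u$.

\emph{Step 3: extension.} Equation \eqref{eq:p0} now gives every $c_{ua}$. If $c_u=1$, the sketch contains the label of the chunk concerned. In that case we know $c_{ua}^b$, and hence $\phi_u(a,Z_b)$. At most $M/2$ words have $c_u\ge2$. Lemma 7 gives $\phi_u(a,Z_b)$ for them with order $\lfloor\log_2(M/2)\rfloor+2\le r$, and \eqref{eq:p1} gives $c_{ua}^b$. $\Box$

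\medskip
There are at most $L$ stages, each with $O(|\Gamma|^2)$ applications of Lemma 7. A union bound controls their failures. Note also that the distribution of $Y$ determines whether a format is degenerate, by Lemma 4. We have proved our main result.

\head{Theorem 1}
Let $X$ be any format with $M\ge2$ chunks. It is the only format with its message distribution if and only if it is nondegenerate. In that case an algorithm given $L$, $\Gamma$, $\delta$ and an oracle returns $X$ with probability at least $1-\delta$. It runs in time polynomial in $L$, $|\Gamma|$ and $\log(1/\delta)$, and requests only patterns of order $r(M)$. $\Box$

\subsection{\label{sec:Remarks}Remarks}

Some hypothesis on the order is unavoidable. The formats $\{1,0,0,000\}$ and $\{1,0,00,00\}$ have the same six messages. With suitable order distributions of full support, they have the same message distribution.

A power of $L$ in the size of the corpus is also unavoidable, even without noise. Consider formats with one chunk $1$ and at least two chunks of zeros. Counting partitions of $L-1$ gives $\exp(\Omega(\sqrt L))$ such formats, but they share $L$ possible messages. Identifying them takes $\Omega(\sqrt L/\log L)$ messages.

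The problem in \cite{Huntsman} also asks for the order of the chunks in each message. Given $X$ the messages are independent, so $X$ is all that the rest of a corpus can contribute to this question. If a message has only one factorization into chunks, repetitions allowed, dynamic programming finds it. In general the order is not unique, and even deciding whether a string is a message of a known format is NP-complete. To see this, take an instance $s_1,\dots,s_{3n}$ of 3-Partition with target $B$, written in unary \cite{GJ}. Use the chunks $0^{s_i}$ and $n-1$ copies of $1$, and the string $(0^B1)^{n-1}0^B$.

\section{\label{sec:Payloads}Unshuffling with noise and payloads}

\subsection{Problem}

A \emph{channel} assigns a known distribution $\mu_\gamma$ to each $\gamma\in\Gamma$. An \emph{observation} $A=A_1\cdots A_L$ is obtained by drawing $Y$ and then drawing the $A_i\sim\mu_{Y_i}$ independently. We seek $X$ from $N$ independent observations, with failure probability at most $\delta\le1/2$.

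In the \emph{payload model}, $\Gamma=\Sigma\cup\{*\}$ with $\Sigma=\mathbb Z/q\mathbb Z$. The letters of $\Sigma$ are observed exactly, and $\mu_*$ is uniform on $\Sigma$. This is the model of \cite{Huntsman} with independent uniform orders, an arbitrary template and arbitrary payload loci. Degeneracy refers to words over $\Gamma$.

\subsection{Solving the invertible case}

Call a channel \emph{$K$-invertible} if we are given functions $g_\gamma$ with
\[
\int g_\gamma\,d\mu_{\gamma'}=\one\{\gamma=\gamma'\},\qquad \int g_\gamma^2\,d\mu_{\gamma'}\le K
\]
for all $\gamma,\gamma'$. A channel with finitely many outputs admits such functions exactly when the $\mu_\gamma$ are linearly independent.

Consider the pattern $\{Y_i=\gamma_i\text{ for }i\in S\}$, where $|S|\le r$. Its probability is the mean of $\prod_{i\in S}g_{\gamma_i}(A_i)$, which has second moment at most $K^r$. By Chebyshev's inequality, an average of $O(K^r\eta^{-2})$ observations is within $\eta$ with probability at least $3/4$. There are at most $(L|\Gamma|+1)^r$ such patterns. The median of $O(r\log(L|\Gamma|/\delta))$ independent averages is therefore within $\eta$ for all of them at once, with probability at least $1-\delta/2$. This supplies an oracle, whose answers we compute on demand.

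\head{Theorem 2}
Under a $K$-invertible channel, every nondegenerate format can be recovered from
\[
N=O\big(K^{r}L^{12}\,r\log(L|\Gamma|/\delta)\big)
\]
observations, in time polynomial in this bound and $|\Gamma|$. Since $K^r\le K^5(M+1)^{\log_2K}$, both are polynomial in $L$ for a fixed channel. $\Box$

\medskip
Suppose that in the payload model some symbol $s\in\Sigma$ is \emph{spare}, meaning that it occurs in no chunk. The spare symbols have the least expected number of occurrences in $A$, by a margin of at least 1. So $O(L^2\log(q/\delta))$ observations find one. On $\Gamma\setminus\{s\}$ the channel is $q$-invertible, with
\begin{equation}
\label{eq:g}
g_*=q\one_s,\qquad g_a=\one_a-\one_s\quad(a\in\Sigma\setminus\{s\}).
\end{equation}

\subsection{Solving the case with no spare symbol}

If every symbol is used, the channel is not invertible, since $\mu_*$ is the average of the other distributions. We can nevertheless recover marginals, because every message contains the same multiset of letters. The positions outside a pattern thus carry information about the positions inside it.

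\head{Lemma 10}
In the payload model, consider a pattern on $n\ge1$ positions that leaves at least two letters of $\Gamma$ unmentioned. Its probability can be estimated within $\epsilon\le1$, with failure probability at most $\delta$, from $O((11qL)^{2n}\epsilon^{-2}\log(n/\delta))$ observations.

\head{Proof}
Let the pattern be $\{Y_i=\gamma_i\text{ for }i\in S\}$. Let $s\ne s'$ be unmentioned, with $s\in\Sigma$. Extend any function $f$ on $\Sigma$ to $\Gamma$ by letting $f(*)$ be its mean, so that $\EE(f(A_i)\mid Y)=f(Y_i)$. Take $\psi=\one_s-\one_{s'}$ if $s'\in\Sigma$, and $\psi=\one_s$ if $s'=*$. After extension, $\psi(s)=1$, $|\psi|\le1$, and $\psi$ vanishes outside $\{s,s'\}$. The functions \eqref{eq:g} extend to
\[
g_{\gamma_i}(\gamma)=\one\{\gamma=\gamma_i\}+\lambda_i\one\{\gamma=s\},\qquad \lambda_i\in\{-1,q\}.
\]
For $0\le\tau\le1/L$ define
\begin{align*}
R_0(\tau)&:=\EE\prod_{i\in[L]}(1+\tau\psi(A_i)),\\
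R_1(\tau)&:=\EE\prod_{i\in S}g_{\gamma_i}(A_i)\prod_{i\notin S}(1+\tau\psi(A_i)).
\end{align*}
The product $\prod_{i\in[L]}(1+\tau\psi(Y_i))$ does not depend on $\sigma$, so it equals $R_0(\tau)$. Consequently
\[
\frac{R_1(\tau)}{R_0(\tau)}=\EE\prod_{i\in S}\frac{g_{\gamma_i}(Y_i)}{1+\tau\psi(Y_i)}=P\Big(\frac1{1+\tau}\Big),
\]
where
\[
P(x):=\EE\prod_{i\in S}\big(\one\{Y_i=\gamma_i\}+\lambda_ix\one\{Y_i=s\}\big).
\]
This polynomial has degree at most $n$, and $P(0)$ is the probability that we want.

Use the nodes $x_j=1-j/(2nL)$ for $0\le j\le n$. They correspond to values $\tau\le1/L$. We have $R_0\ge(1-1/L)^L\ge1/4$, and the integrands of $R_0$ and $R_1$ are bounded by $3$ and $3q^n$. For small $\zeta$, Hoeffding's inequality therefore gives every $P(x_j)$ within $O(q^n\zeta)$ from $O(\zeta^{-2}\log(n/\delta))$ observations. The Lagrange weights for extrapolation to $0$ have absolute sum at most
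\[
\sum_{j=0}^n\frac{(2nL)^n}{j!(n-j)!}=\frac{(4nL)^n}{n!}\le(11L)^n .
\]
Take $\zeta$ to be a small multiple of $\epsilon(11qL)^{-n}$. $\Box$

\medskip
The \emph{$\gamma$-mask} of a chunk is the binary word that marks its occurrences of $\gamma$. Thus the $*$-mask records the length of the chunk and its payload loci.

\head{Theorem 3}
Let $X$ be any nondegenerate format in the payload model.
\begin{itemize}
\item[(a)] If some symbol is spare, $X$ can be recovered as in Theorem 2 with $K=q$.
\item[(b)] If $q\ge6$ and $M\le2^{q-1}-2$, then $X$ can be recovered from $(qL)^{O(\log M)}\log(1/\delta)$ observations, in time polynomial in that bound.
\item[(c)] For every $q\ge2$ and $M\ge3$, the resources in (b) recover $M$ and, for each $\gamma\in\Gamma$, the multiset of $\gamma$-masks. They recover $X$ if the lengths $L_m$ are distinct.
\end{itemize}

\head{Proof}
Part (a) follows from \eqref{eq:g}. In (b) we have $r\le q-1$, so every pattern of order $r$ leaves two of the $q+1$ letters unmentioned. Lemma 10 and a union bound supply the oracle for Theorem 1.

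For (c), the $\gamma$-masks form a binary format. By inclusion and exclusion, the probability of one of its patterns of order $r$ is a signed sum of at most $2^r$ probabilities of patterns that mention only $\gamma$. These leave $q\ge2$ letters unmentioned, so Lemma 10 with $\epsilon=2^{-r}\eta$ supplies an oracle.

Since $M\ge3$, the algorithm either recovers the $\gamma$-masks or finds that they commute and returns their constant message. The former happens for some $\gamma$ because $Y$ is not constant. This gives $M$ and the lengths. In the commuting case, the masks are the prefixes of the constant message that have those lengths. Finally, distinct lengths tell us which masks belong to the same chunk. $\Box$

\medskip
We do not know whether the masks can always be matched up when every symbol is used, lengths repeat, and $q$ is too small for (b). For bytes this requires $M>2^{255}-2$.

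\section{\label{sec:Synch}Synchronization at high noise}

Huntsman observed that unshuffling is a synchronization problem whose potentials range over an unknown set of block permutations \cite{Huntsman}. When a group acts on the signal, the sample complexity at high noise is governed by the least order of moments that identifies the orbit \cite{APS,Orbits}. Block permutations with unequal lengths do not in general form a group, but Theorem 1 bounds the corresponding order. A standard parity construction shows that the bound is sharp.\footnote{The order $\lfloor\log_2M\rfloor+1$, and its translation into a noise exponent by simulating a noiseless oracle, also appear in the work of Mao and Wu on mixtures of $M$ permutations \cite{MaoWu}.}

\head{Lemma 11}
Let $M\ge4$ and $j:=\lfloor\log_2M\rfloor$. There are two distinct nondegenerate binary formats, each with $M$ chunks of length $j+1$, that give the same probability to every pattern of order $j$.

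\head{Proof}
Take the $2^j$ words of length $j+1$ and even weight for one format, and those of odd weight for the other. Add $M-2^j$ copies of $0^{j+1}$ to each. Distinct words of equal length do not commute, so both formats are nondegenerate. Any $j$ positions miss some residue modulo $j+1$. Flipping that coordinate in the $2^j$ parity words turns one format into the other, and leaves those positions unchanged for every $\sigma$. $\Box$

\medskip
We consider two channels with signal-to-noise ratio $\rho$. The \emph{symmetric channel} keeps a letter with probability $\epsilon=\sqrt\rho$, and otherwise replaces it by a uniform letter of $\Gamma$, where $|\Gamma|\ge2$. The \emph{Gaussian channel} has $\Gamma=\{\pm1\}$ and adds centered Gaussian noise of variance $1/\rho$. Let $N^*(\rho)$ be the least number of observations from which some estimator recovers every nondegenerate format with $M$ chunks and length at most $L$, with probability at least $2/3$.

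\head{Theorem 4}
Fix $M\ge16$, put $j:=\lfloor\log_2M\rfloor$, and fix $L\ge M(j+1)$ and $\Gamma$. If $M+1$ is not a power of two, then for either channel
\[
N^*(\rho)=\Theta(\rho^{-j-1})\qquad(\rho\to0).
\]
Otherwise $N^*(\rho)$ is $\Omega(\rho^{-j-1})$ and $O(\rho^{-j-2})$.

\head{Proof}
The symmetric channel is $\rho^{-1}$-invertible, with $g_\gamma=(\one_\gamma-(1-\epsilon)/|\Gamma|)/\epsilon$. The Gaussian channel is $(1+1/(4\rho))$-invertible, with $g_{\pm1}(y)=(1\pm y)/2$. We have $r=j+1$ in the first case of the theorem and $r=j+2$ in the second. Theorem 2 gives the upper bounds.

For the lower bound take the formats of Lemma 11, which have length $\ell=M(j+1)$. Allow the symmetric channel a separate parameter $\epsilon_i$ at each position, and put $\bar\epsilon:=\max_i\epsilon_i$. Then
\[
\PP(A=y)=|\Gamma|^{-\ell}\sum_{S\subseteq[\ell]}\EE\prod_{i\in S}\epsilon_i\big(|\Gamma|\one\{Y_i=y_i\}-1\big).
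\]
The terms with $|S|\le j$ agree for the two formats, so their probabilities differ by $O(\bar\epsilon^{\,j+1})$. If $\bar\epsilon\le1/2$, each probability is at least $(2|\Gamma|)^{-\ell}$. The squared Hellinger distance is then $O(\bar\epsilon^{\,2j+2})$, and this bound is trivial if $\bar\epsilon>1/2$. For the symmetric channel it is $O(\rho^{j+1})$.

In the Gaussian channel the magnitudes $|A_i|$ are independent of $Y$. Given them, the signs pass through symmetric channels with $\epsilon_i=\tanh(\rho|A_i|)$. Averaging over the magnitudes bounds the squared Hellinger distance by $O(\EE(\rho|A_1|)^{2j+2})=O(\rho^{j+1})$ as well. Squared Hellinger distance is subadditive over independent observations, so distinguishing the two formats takes $\Omega(\rho^{-j-1})$ of them. $\Box$

\medskip
The lower bound uses chunks of one known length. So in the first case of Theorem 4, unknown and unequal lengths do not increase the exponent, and neither does ignorance of $M$.

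\appendices

\section{\label{sec:Cyclic}Cyclic orders}

A linear order on $[M]$ is a cyclic order together with a first element. For uniform $\sigma$ these two are independent and uniform. If $M=2$ there is one cyclic order, so every $J_{ba}$ is constant.

Let $M\ge3$ and $J=J_{ba}$. Each arc $m\to j$ with $m\ne j$ has probability $1/(M-1)$. Conditioning on this arc and contracting it leaves a uniform cyclic order on $M-1$ elements. Every other arc therefore has conditional probability $0$ or $1/(M-2)$. Summing over arcs shows that
\[
\Delta_{mj}:=\EE(J\mid m\to j)-\EE J
\]
is a multiple of $1/((M-1)(M-2))$, and computes it from the labels in polynomial time. Now
\[
\Var J=\frac1{M-1}\sum_{\substack{m\ne j\\ b_m=b,\ a_j=a}}\Delta_{mj}.
\]
Because the cyclic order is independent of $\sigma(1)$, we also have
\[
\Cov\big(\one\{a_{\sigma(2)}=a\},J\ \big|\ \sigma(1)=m\big)=\sum_{\substack{j\ne m\\ a_j=a}}\frac{\Delta_{mj}}{M-1}.
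\]
Both are multiples of $1/Q$, where $Q=(M-1)^2(M-2)\le L^3$. Finally, given $\sigma(1)=m$, the pair $(\sigma(2),\sigma(M))$ is uniform on the $(M-1)(M-2)$ ordered pairs of distinct elements of $[M]\setminus\{m\}$. So $\pi_u(a,b)$ is a multiple of $1/Q$ and can be found by counting.

\end{document}
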